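# The Exact Regret of Exploration by Maximum Distribution in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DAGP-UCB is a Gaussian Process bandit algorithm that rewards an arm for the uncertainty it removes at the likely maximizers of the function. We ask how its regret depends on the size $\beta_t$ of this reward, and we answer with exact constants, for every finite domain and every nonsingular kernel matrix. With the published tuning, the regret has order $\log\log T$ almost surely, yet its expectation has order $T(\log\log T)^{3/2}/\sqrt{\log T}$. With $\beta_t\sim t^2\log^p t$, $p\ge0$, the algorithm is asymptotically Bayes optimal if and only if $p>1$. Larger values cost little. Even for $\beta_t=\infty$, where the index has no exploitation term, the regret is asymptotically exactly $3/2$ times the optimum.

## KEYWORDS

Gaussian Process; Multi-armed Bandit; Bayesian Regret

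## 1 INTRODUCTION

In sequential tasks such as pricing and budget allocation, a learner pays for every suboptimal trial, so it should buy information only where the optimum may lie. Nuara et al. [9] turned this idea into DAGP-UCB, an algorithm for functions drawn from a Gaussian Process (GP). For each arm, it computes how much one more observation would reduce the posterior standard deviation at every point. It averages these reductions under the distribution of the maximizer, multiplies the result by $\sqrt{\beta_t}$, and adds the posterior mean.

The exploration term $\beta_t$ was inherited from GP-UCB [11]. However, after $n$ pulls a standard deviation has order $n^{-1/2}$, while its one-step reduction has order $n^{-3/2}$. Moreover, the weight of an unpromising arm is exponentially small. It is therefore unclear which values of $\beta_t$ are too small, which are too large, and what either mistake costs. Our contributions are:

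- the exact almost-sure regret of DAGP-UCB, which is proportional to $\log\min\{\beta_T,T^3\}$ (Theorem 1);
- its exact Bayesian regret, in which the kernel enters through a single number (Theorem 2);
- the resulting tuning rules: a sharp threshold for Bayes optimality, a factor $3/2$ for unlimited exploration, and a counterexample to the guarantee stated in [9] (Section 7).

## 2 RELATED WORKS

A first group of works concerns the algorithm itself. Nuara et al. [9] state a high-probability bound of order $\sqrt{\gamma_TT}$ up to logarithms, where $\gamma_T$ is the maximum information gain. Their proof has an invalid step, and we do not use that bound. For $\beta_t=\infty$, the rule becomes the variance reduction search of Nguyen et al. [8]. Takeno [12] recently bounded the simple regret of a regularized version of that rule and left cumulative regret open. On finite domains, we determine it exactly, without regularization.

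A second group studies sharp asymptotics. Lai and Robbins [6] give the optimal coefficient of $\log T$ for a fixed function. Lai [5] gives the optimal coefficient of $\log^2T$ for the Bayesian regret and attains it with a horizon-dependent index. Atsidakou et al. [1] prove finite-time bounds of the same order. The idea that near ties between the two best arms determine the Bayesian regret is due to [5], and appears for simple regret in [4]. We also use the classical device of reading an error probability from the evidence at a stopping time [10].

Finally, some effects of weak exploration are known for other policies. Their almost-sure regret can grow arbitrarily slowly [3], and nearly greedy rules can lock onto a wrong arm [2]. We quantify both effects for DAGP-UCB, including the leading constants.

## 3 PROBLEM STATEMENT

Let $\mathcal D$ be a set of $K\ge2$ arms and let $f\sim\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite. This covers squared exponential and Matérn kernels on distinct points. In round $t$, the learner pulls $x_t$ and observes $f_{x_t}$ plus independent $\mathcal N(0,\lambda)$ noise. Let $x^*$ be the best arm, $f^*$ its value, and $\Delta_x=f^*-f_x$. The regret is $R_T=\sum_{t\le T}\Delta_{x_t}$, and the Bayesian regret is $BR_T=\mathbb E R_T$.

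**The algorithm.** Quantities refer to the start of the current round, whose index we usually omit. Arm $x$ has $N_x$ pulls, sample mean $\bar y_x$ (zero if $N_x=0$), posterior mean $\mu_x$, and posterior variance $\sigma_x^2$. The posterior covariance matrix is $\Gamma$. DAGP-UCB maximizes $\mu_x+\sqrt{\beta_t}B_x$, breaking ties in a fixed order, where

$$B_x=\sum_z w_zS(x,z),\qquad S(x,z)=\sigma_z-\sqrt{\sigma_z^2-\frac{\Gamma_{xz}^2}{\lambda+\sigma_x^2}}.$$

For $\beta_t=\infty$, it maximizes $B_x$.

The weight $w_z$ is the probability that $z$ maximizes a random vector $\tilde f$. In Equation (35) of [9], $\tilde f$ is a posterior sample. In their Equation (36), it has independent coordinates with the posterior marginals. Our results hold for both choices, which we call *joint* and *product* weights.

**Definition 1 (Schedule).** *A schedule is a nondecreasing unbounded sequence $\beta_t\ge1$ such that, for some $b\ge0$, $\beta_{\lfloor st\rfloor}/\beta_t\to s^b$ for all $s>0$. We also allow $\beta_t\equiv\infty$, with $b=\infty$. A schedule is* slow *if $b<2$, and* fast *if $\inf_t\beta_t/t^2>0$.*

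The published schedule $\beta_t=2\log(t^2\pi^2K/(6\delta))$ is slow.

**Definition 2 (Tie Density).** *With the sum taken over ordered pairs, let*

$$\rho=\sum_{x\ne z}\frac{\mathbb P(f_x=f^*\mid f_x=f_z)}{\sqrt{2\pi\operatorname{Var}(f_x-f_z)}}.$$

This is the density at $0^+$ of the gap between the two best arms.

**Notation for the proofs.** Dividing all rewards by $\sqrt\lambda$ does not change the choices of the algorithm, so we take $\lambda=1$. The *leader* $\hat x$ is an arm with the largest posterior mean. Set

$$d_x=\mu_{\hat x}-\mu_x,\qquad m_x=d_x/\sigma_x,\qquad c=c_t=\sqrt{\beta_t},$$

$$\theta=\theta_t=\min\{c,t\}^{-1/2},\qquad L=L_t=\log(2+\theta^{-2}),$$

$$\Lambda_t(n)=\log_+\min\{c/n,\ (t/n)^{3/2}\}.$$

Constants $C$ may change from line to line. They depend only on $\Sigma$, the schedule, and any displayed subscripts. The parameter $\varepsilon>0$ is small, and $o_\varepsilon(1)$ denotes a term that vanishes when first $t\to\infty$ and then $\varepsilon\to0$.

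For a standard normal $\xi$ and $m>0$, let $Q(m)=\mathbb P(\xi>m)$ and $\psi(m)=\mathbb E(\xi-m)_+$. We use the following standard facts:

- $Q(m)$, $mQ(m)$ and $\psi(m)$ are at most $e^{-m^2/2}$;
- $|(\log Q)'(m)|\le1+m$;
- $\psi(m)\le Q(m)/m$, and the ratio of the two sides tends to $1$ as $m\to\infty$.

## 4 ONE ROUND OF DAGP-UCB

### 4.1 Posterior and Weights

**Lemma 1.** *For all $x\ne z$,*

$$N_x+1/C\le\sigma_x^{-2}\le N_x+C,\qquad |\Gamma_{xz}|\le C\sigma_x^2\sigma_z^2,\qquad |\mu_x-\bar y_x|\le C\sigma_x^2\|\bar y\|_\infty.$$

*Proof.* With $N=\operatorname{diag}(N_x)$, we have $\Gamma=(\Sigma^{-1}+N)^{-1}$. Hence

$$(N+CI)^{-1}\preceq\Gamma\preceq(N+I/C)^{-1},\tag{1}$$

which gives the first claim. The second follows from $\Gamma=D^{-1}-D^{-1}(E-E\Gamma E)D^{-1}$, where $D=I+N$ and $E=\Sigma^{-1}-I$. The third follows from $\mu=\bar y-\Gamma\Sigma^{-1}\bar y$. □

**Lemma 2.** *Both kinds of weights satisfy the following.*

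*(a) $w_z\le Q\big(d_z/(\sigma_z+\sigma_{\hat x})\big)$ for $z\ne\hat x$.*

*(b) $w_z\ge e^{-C(1+m_z^2)}$.*

*(c) If $u\in[0,1]$ and $d_y+u\ge M\sigma_y$ for all $y\ne z$, then*

$$w_z\ge\big(1-C(1+d_z)/M\big)\,Q\big((d_z+u)/\sigma_z\big).$$

*Proof.* For (a), arm $z$ must beat the leader.

For (b), let $\xi_y=(\tilde f_y-\mu_y)/\sigma_y$. By (1), the covariance of $\xi$ has eigenvalues in $[1/C,C]$. Integrate its density over the cube $\xi_z\in(m_z,m_z+1)$, $\xi_y\in(-1,0)$ for $y\ne z$, on which $z$ wins.

For (c), condition on $\tilde f_z>\mu_{\hat x}+u$. The conditional mean of $|\tilde f_z-\mu_z|$ is at most $d_z+u+\sigma_z$. By Lemma 1, the regression coefficient of $\tilde f_y$ on $\tilde f_z$ is $O(\sigma_y^2)$. Thus the conditional mean of $|\tilde f_y-\mu_y|$ is at most $C(1+d_z)\sigma_y$. Markov's inequality and a union bound finish the proof. □

### 4.2 Comparing Indices

**Lemma 3.** *If $x=x_t$ and $N_x\ge C$, then every arm $y$ satisfies*

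$$\frac{w_y\sigma_y^3}{2(1+\sigma_y^2)}\le(1+\sigma_x^2)\frac{w_x\sigma_x^3}{2}+\frac{d_y-d_x+C\sigma_x^4\sqrt L}{c}.\tag{2}$$

*Moreover, the posterior probability of $f_{\hat x}\ge f^*-\varepsilon$ tends to $1$, uniformly over histories, as $N_{x_t}\to\infty$.*

*Proof.* The selection rule gives $B_y\le B_x+(d_y-d_x)/c$. The definition of $S$ and Lemma 1 give

$$\frac{\sigma_y^3}{2(1+\sigma_y^2)}\le S(y,y)\le\frac{\sigma_y^3}{2},\qquad S(x,z)\le C\sigma_x^4\sigma_z^3\quad(z\ne x).$$

In particular, $B_x\ge B_{\hat x}\ge t^{-3/2}/C$, by Lemma 2(b).

We claim that $w_z\sigma_z^3\le C(B_x+\sqrt L/c)$ for all $z$. If $d_z\le C'\sqrt L$, this follows from the selection rule. Otherwise, for $C'$ large enough, Lemma 2(a) gives $w_z\le e^{-3L/2}\le t^{-3/2}+1/c$, which also suffices. Therefore

$$B_x\le w_x\sigma_x^3/2+C\sigma_x^4(B_x+\sqrt L/c).$$

Solving for $B_x$ proves (2).

If $N_x\to\infty$, then $c\to\infty$. So (2) and Lemma 2(b) force $\min\{\sigma_y,1/m_y\}\to0$ for every $y$, and in particular $\sigma_{\hat x}\to0$. The last claim follows. □

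The next lemma limits how unpromising a pulled arm can be.

**Lemma 4.** *If $z=x_t$, $N_z\ge C\sqrt L$ and $d_z\ge\sigma_z^2$, then*

$$d_z\le\sigma_z^2+\tfrac12(1+\sigma_z^2)\,c\,w_z\sigma_z^3,\qquad \sigma_{\hat x}\le Ce^{-m_z^2/C}\sigma_z,\qquad m_z^2\le2\Lambda_t(N_z)+C.$$

*Proof.* Taking $y=\hat x$ in (2) gives

$$\sigma_{\hat x}^3/C+(d_z-\sigma_z^2)/c\le\tfrac12(1+\sigma_z^2)w_z\sigma_z^3.$$

This proves the first claim. With $r=\sigma_{\hat x}/\sigma_z$, it also gives $r^3\le Cw_z\le CQ(m_z/(1+r))$. Hence $r\le C$, then $r\le Ce^{-m_z^2/C}$, and then $w_z\le Ce^{-m_z^2/2}$.

If $m_z\ge2$, the same display gives $w_z\ge\max\{N_z/c,(N_z/t)^{3/2}\}/C$. Comparing the two bounds on $w_z$ proves the third claim, which is trivial for $m_z<2$. □

For bounds in the opposite direction, we look at a round in which the pulled arm is already well known. The *checkpoint* $s(t)$ is the first round after $(1-\varepsilon)t$ in which the pulled arm has at least $\varepsilon t/(2K)$ earlier pulls. It is a stopping time, and $s(t)\le t$ for large $t$ by the pigeonhole principle.

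**Lemma 5.** *Let $t$ be large, $c=c_t$ and $\theta=\theta_t$. At the checkpoint, $\sigma_{\hat x}^2\le C_\varepsilon/t$ and*

$$w_y\sigma_y^3\le(2+C\varepsilon)(1+\sigma_y^2)\,d_y/c+C_\varepsilon t^{-3/2}\quad\text{for all }y.\tag{3}$$

*For a suitable $H=H(\varepsilon)$, call $z$* open *if $\sigma_z^2>H\theta(d_z+\theta)$. Every open arm satisfies*

$$m_z\ge1/\varepsilon,\qquad d_z\ge\theta/\varepsilon,\qquad m_z\sigma_{\hat x}\le\varepsilon\sigma_z.$$

*If also $d_z\le1/\varepsilon$, then $w_z\ge(1-\varepsilon)Q(m_z)$.*

*Proof.* Inequality (3) follows from (2), since $c_{s(t)}\ge(1-C\varepsilon)c$. Taking $y=\hat x$ bounds $\sigma_{\hat x}$.

Choose $M=M(\varepsilon)$ large. By (3) and Lemma 2(b), there is $H_0=H_0(\varepsilon)\ge1$ such that $m_y\le M$ implies $\sigma_y\le H_0\theta$. Thus open arms have $m_z>M$ and $\sigma_z>\theta$ once $H\ge H_0^2$.

Also, Lemma 2(c) applies with $u=MH_0\theta$. An open arm has $m_z\theta/\sigma_z\le1/H$, so both $m_zu/\sigma_z$ and $m_z\sigma_{\hat x}/\sigma_z$ become arbitrarily small as $H$ grows. This gives the remaining claims. □

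## 5 ALMOST-SURE REGRET

Let $\xi_{y,j}$ be the noise in the $j$-th pull of arm $y$, and let $e_y(j)$ be the average of its first $j$ noises. For $u>0$, let $\mathcal E(u,A)$ be the event that $\|f\|_\infty\le A$ and, for all $y$ and $j$,

$$j\,e_y(j)^2\le A\Big(1+\sqrt{|\log(ju^2)|}\Big),\qquad |e_y(j)|\le A,\qquad |\xi_{y,j}|\le Aj^{1/4}.$$

The noise conditions hold with probability tending to $1$ as $A\to\infty$, uniformly in $u$. For the first, apply the Gaussian maximal inequality on each block $2^i\le ju^2<2^{i+1}$, $i\in\mathbb Z$, and sum. The others follow from union bounds.

On $\mathcal E(u,A)$, Lemma 1 gives $d_y\le C_A$ and

$$|\mu_y-f_y|\le\sigma_y\,\zeta(\sigma_y/u),\qquad \zeta(v):=C_A(1+|\log v|)^{1/4}.\tag{4}$$

In particular, $\sigma_y=o(u)$ implies $\mu_y-f_y=o(u)$.

**Lemma 6.** *On $\mathcal E(u,A)$, if $t$ is large and $\theta_t\le u/C_A$, then some arm with gap less than $u$ has at least $t/C$ pulls before round $t$.*

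*Proof.* Apply Lemma 5 with a fixed $\varepsilon$. The leader at the checkpoint has at least $t/C$ pulls. Suppose that its gap is at least $u$. Then (4) gives $\mu_{\hat x}\le f^*-u/2$.

Put $v=\sigma_{x^*}/u$. Applying (4) to $x^*$ gives $d_{x^*}+u/2\le\sigma_{x^*}\zeta(v)$, so $v\ge1/C_A$ and $m_{x^*}\le\zeta(v)$. By (3) and Lemma 2(b),

$$v^3e^{-C(1+\zeta(v)^2)}\le C\big(v\zeta(v)(\theta/u)^2+(\theta/u)^3\big).$$

Since $\zeta(v)^2=o(\log v)$ as $v\to\infty$, this fails for every $v\ge1/C_A$ once $\theta/u$ is small enough. □

Fix $t$ and a suboptimal arm $z$ with gap $\Delta$. We say that $z$ has a *good start* if, in some round up to $t$,

$$N_{x^*}\Delta^2\ge L_t^{1/4}\quad\text{and}\quad N_z\Delta^2\le2L_t^{1/2}.$$

**Lemma 7.** *Fix $A$ and $\varepsilon$. Suppose that $\Delta\ge\theta_t^{1-\varepsilon}$ and that $\mathcal E(\Delta,A)$ holds. Let $\Lambda=\Lambda_t(\Delta^{-2})$, which has order $L$. Then, uniformly as $t\to\infty$:*

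*(a) in round $t$, $N_z\Delta^2\ge(2-o(1))\Lambda$;*

*(b) after a good start, $N_z\Delta^2=(2+o(1))\Lambda$ in round $t$, and all but a vanishing fraction of these pulls had $d_z\ge(1-o(1))\Delta$.*

*Proof.* Constants here may depend on $A$ and $\varepsilon$.

(a) Apply Lemma 5, with its parameter small enough that the condition on $d_z$ holds. We may assume $N_z\Delta^2\le2\Lambda$ at the checkpoint. Since $\sigma_{\hat x}=o(\Delta)$, inequality (4) gives

$$m_z\le(1+o(1))\Delta/\sigma_z+O(L^{1/4})=O(\sqrt L).$$

Also $\sigma_z/\theta\ge\theta^{-\varepsilon}/(C\sqrt L)$, so $z$ is open. Lemma 5 now gives $Q(m_z)\le CL^{3/2}e^{-\Lambda}$. Hence $m_z^2\ge(2-o(1))\Lambda$, and the display proves (a).

(b) Once $N_z\Delta^2>2\sqrt L$, both $\sigma_z$ and $\sigma_{x^*}$ are $o(\Delta)$, so $d_z\ge(1-o(1))\Delta$. By (a), this covers all but a vanishing fraction of the pulls. At the last pull, Lemma 4 gives $(1-o(1))N_z\Delta^2\le2\Lambda+C$. □

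**Theorem 1.** *For every schedule and every $f$ with a unique maximizer, DAGP-UCB satisfies, almost surely,*

$$R_T\sim\Big(\sum_{x\ne x^*}\frac{\lambda}{\Delta_x}\Big)\log\min\{\beta_T,T^3\}.$$

*Proof.* Almost surely, there is an $A$ such that $\mathcal E(\Delta_z,A)$ holds for all $z\ne x^*$. Lemma 6, with $u$ equal to the smallest gap, gives $N_{x^*}\ge s/C$ in every sufficiently late round $s$. Thus, for large $T$, round $\lceil\sqrt{L_T}/\Delta_z^2\rceil$ witnesses a good start for $z$. Apply Lemma 7(b), noting that $2\Lambda_T(\Delta_z^{-2})\sim\log\min\{\beta_T,T^3\}$. □

The cap $T^3$ arises because the leader has a bonus of its own, with $B_{\hat x}$ of order $T^{-3/2}$. A challenger must exceed it however large $\beta_T$ is.

## 6 BAYESIAN REGRET

### 6.1 Near Ties

Let $X_{xz}=f_x-f_z$. These variables have bounded densities. The law of $f$ given $X_{xz}=u$ is continuous in $u$ and gives no mass to triple ties at $u=0$. Hence, for $G\ge0$ supported in $[-2\varepsilon,2\varepsilon]$,

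$$\sum_{x\ne z}\mathbb E\big[G(X_{xz});\ f_x\ge f^*-\varepsilon\big]\le(\rho+o_\varepsilon(1))\int G.\tag{5}$$

Let $\mathcal F_t$ be the set of functions $f$ such that:

- $\|f\|_\infty\le1/\varepsilon$;
- the second-best arm $z$ has gap $\Delta\in[\theta^{1-\varepsilon},\theta^\varepsilon]$;
- every other suboptimal arm has gap at least $\varepsilon$.

By the same continuity, the prior restricted to $\mathcal F_t$ gives $\Delta$ the density $\rho+o_\varepsilon(1)$, uniformly on this interval. We choose $A=A(\varepsilon)$ so that $\mathcal E:=\mathcal E(\Delta,A)\cap\mathcal E(\varepsilon,A)$ has probability at least $1-\varepsilon$ given any $f\in\mathcal F_t$.

We say that $z$ has a *bad start* if $N_z\Delta^2>3L_t$ already in round $\lfloor t/2\rfloor$. The next lemma separates the two kinds of schedule.

**Lemma 8.** *Condition on $f\in\mathcal F_t$ and on $\Delta$. For a fast schedule, a good start has probability $1-o_\varepsilon(1)$. For a slow schedule, a good start and a bad start each have probability at least $1/2-o_\varepsilon(1)$.*

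*Proof.* For a fast schedule, take $s_1=\lceil\sqrt L/\Delta^2\rceil$. Then $\theta_{s_1}=o(\Delta)$, so Lemma 6 with $u=\Delta$ gives a good start on $\mathcal E$.

For a slow schedule, take $s_1=\lceil L^2/\Delta^2\rceil$, which is $o(t)$. Fix $b'\in(b,2)$ and put

$$n_k=4^k\lceil\Delta^{-b'}\rceil,\qquad k^*=\lceil\log L\rceil,\qquad n^*=n_{k^*}.$$

For large $t$ we have $c_{s_1}\le n_0$, while $L^2/n_0\to0$ and $n^*\Delta^2\to0$. By Lemma 4, up to round $s_1$, an arm $y$ with $N_y\ge n_0$ can be pulled only if $d_y\le2/\sqrt{N_y}$.

*The algorithm commits to one of the two arms.* Fix $f$. Let $\tau_k$ be the first round in which both $x^*$ and $z$ have at least $n_k$ pulls. Set $\tau_k=\infty$ if this round is later than $s_1$, or if $\|\bar y\|_\infty$ has exceeded $L$ by then. The probability that it ever exceeds $L$ is $o(1)$.

At a finite $\tau_k$, one of the two arms, $y$, has exactly $n=n_k$ pulls. The other, $y'$, has $j\ge n$. Let $U_k$ be the event that $\tau_k<\infty$ and $|e_y(n)|,|e_{y'}(j)|\le u/\sqrt n$. Doob's inequality for the reverse martingale of sample means gives

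$$\mathbb P(\tau_k<\infty)\le\mathbb P(U_k)+2/u^2.$$

Given the history at $\tau_k$, the unused noises are independent standard normals. On $U_k$, with conditional probability at least some $p(u)>0$, they satisfy

$$\inf_{i\ge j}e_{y'}(i)\ge-\frac{u+2}{\sqrt n},\qquad e_y(2n)\le-\frac{u+6}{\sqrt n}.$$

Indeed, the first condition fails with probability at most $e^{-8}$, by the exponential martingale inequality. The second is an independent Gaussian deviation whose standardized size is bounded in terms of $u$.

On this event, whenever $N_y=2n$ and $\|\bar y\|_\infty\le L$,

$$d_y\ge4/\sqrt n-\Delta-CL/n>2/\sqrt n.$$

So $y$ is not pulled, and $\tau_{k+1}=\infty$. The events $\{\tau_k<\infty=\tau_{k+1}\}$ are disjoint, whence $\sum_{k<k^*}\mathbb P(U_k)\le1/p(u)$. Therefore

$$\mathbb P(\tau_{k^*}<\infty)\le\frac1{k^*p(u)}+\frac2{u^2}.$$

Since $u$ is arbitrary, with probability $1-o(1)$ at most one of the two arms has $n^*$ pulls in round $s_1$. On $\mathcal E$, Lemma 6 with $u=\varepsilon$ shows that one of them has at least $s_1/C$ pulls. Thus, outside an event of probability $\varepsilon+o(1)$, one of them reaches $n^*$ pulls first. The start is good if this arm is $x^*$, and bad if it is $z$.

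*Each arm is equally likely to be first.* Exchange the values of $f$ at the two arms. This preserves $\mathcal F_t$, $\Delta$ and Lebesgue measure, and changes the prior density by a factor $1+o(1)$.

Which arm is first depends only on the first $n^*$ rewards of these two arms and on the rewards of the others. By Pinsker's inequality, the exchange alters the law of these data by at most $\Delta\sqrt{n^*}=o(1)$ in total variation. It also reverses which of the two arms is optimal. The claim follows. □

### 6.2 Exact Asymptotics

**Theorem 2.** *Let $J_T=\sum_{t\le T}(\log\beta_t)^{3/2}/\sqrt{\beta_t}$, with $J_T=0$ if $\beta_t\equiv\infty$. For a slow schedule, DAGP-UCB satisfies*

$$BR_T\sim\frac{\lambda\rho}{6}\,J_T.$$

*For a fast schedule, it satisfies*

$$BR_T\sim\lambda\rho\left(\frac{J_T}{3}+\frac{3-(3-b)_+^2}{4}\log^2T\right).$$

*Proof.* Let $\mathbb E_t$ denote posterior expectation at the start of round $t$, and let $g_t=\mathbb E_tf^*-\mu_{\hat x}$. Then

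$$BR_T=\mathbb E\sum_{t\le T}d_{x_t}+\sum_{t\le T}\mathbb Eg_t.\tag{6}$$

The first term is the cost of exploring. The second is the cost of a wrong leader. Define

$$\kappa=\int_0^1\Big(\min\Big\{\frac b2-v,\ \frac32(1-v)\Big\}\Big)_+dv,\qquad F(u)=\frac{4\sqrt{\log_+(u/\theta)}}{c\,u},\qquad I_t=\frac{2\sqrt2\,L^{3/2}}{3c}.$$

Direct integration gives $\sum_{n\le T}\Lambda_T(n)/n=(\kappa+o(1))\log^2T$. The integrals of $F$ over $(0,2\varepsilon]$ and over $[\theta^{1-\varepsilon},\theta^\varepsilon]$ are both $(1+o_\varepsilon(1))I_t$.

**Step 1: upper bound on the cost of exploring.** Pulls of an arm $z$ with $N_z<\log^{3/2}T$ or $d_z<\sigma_z^2$ contribute $O(\log^{3/2}T)$ in expectation.

Consider any other pull of $z$, made with $N_z=n$. By Lemma 4,

$$d_z\le a_n:=\sqrt{(2\Lambda_T(n)+C)/n},$$

and $X=X_{\hat xz}$ has posterior mean $d_z$ and variance at most $C/n$. Put $h_n=1/(\varepsilon\sqrt n)$. By Chebyshev's inequality and Lemma 3, with posterior probability at least $1-C\varepsilon$ we have both $|X-d_z|\le h_n$ and $f_{\hat x}\ge f^*-\varepsilon$. Hence

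$$d_z\le(1+C\varepsilon)\,\mathbb E_t\big[X+h_n;\ -h_n\le X\le a_n+h_n,\ f_{\hat x}\ge f^*-\varepsilon\big].$$

Each pair $(z,n)$ occurs in at most one round. By (5), the expected contribution of a given $n$ is at most $(\rho+o_\varepsilon(1))(a_n+2h_n)^2/2$. Summing over $n$ and letting $\varepsilon\to0$ gives

$$\mathbb E\sum_{t\le T}d_{x_t}\le(\rho\kappa+o(1))\log^2T.\tag{7}$$

**Step 2: lower bound on the cost of exploring.** Let the schedule be fast. On $\mathcal F_T\cap\mathcal E$, after a good start, Lemma 7 gives

$$\sum_{t\le T}d_{x_t}\ge(2-o(1))\Lambda_T(\Delta^{-2})/\Delta.$$

Use Lemma 8, integrate over $\Delta$, and substitute $n=\Delta^{-2}$. This shows that (7) is an asymptotic equality.

**Step 3: upper bound on the cost of a wrong leader.** The process $g_t$ is a supermartingale, so $\mathbb Eg_t\le\mathbb Eg_s$ for the checkpoint $s=s(t)$. Write

$$g_s=\sum_{z\ne\hat x}\ell_z,\qquad \ell_z=\mathbb E_s[f_z-f_{\hat x};\ z=x^*].$$

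Fix $z$ and omit its subscript. Under the posterior, $X=X_{\hat xz}$ is $\mathcal N(d,\bar\sigma^2)$, where $\bar\sigma^2\le\sigma^2+C\sigma_{\hat x}^2$ by Lemma 1. Thus $\ell\le\bar\sigma\psi(d/\bar\sigma)$. If $z$ is open, Lemma 5 gives

$$\ell\le(1+C\varepsilon)\,\sigma Q(m)/m,\qquad p:=\mathbb P_s(z=x^*)\le(1+C\varepsilon)Q(m).\tag{8}$$

We absorb negligible terms into the function

$$F_0(u)=\frac{\theta}{(2+|u|/\theta)\log^{3/2}(2+|u|/\theta)},\qquad\int F_0=C\theta^2.$$

Whether or not $z$ is open, $\bar\sigma\le C_\varepsilon(d+\theta)$. Hence $F_0(d)\le C_\varepsilon\mathbb E_sF_0(X)$. As the variables $X_{xz}$ have bounded prior densities, $\mathbb EF_0(d)\le C_\varepsilon\theta^2$. There are three cases.

*Case 1: $z$ is not open, or $m^2>4\log(d/\theta)$.* If $z$ is not open, then $\bar\sigma^2\le C_\varepsilon\theta(d+\theta)$, so $\ell/\theta$ decays exponentially in $d/\theta$. Otherwise, (8) gives $\ell\le2d\,e^{-m^2/2}/m^3$. In both situations, $\ell\le C_\varepsilon F_0(d)$.

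In the remaining cases, $z$ is open and $m^2\le4\log(d/\theta)$. Since $d\le Cm$, this implies $m^2\le CL$.

*Case 2: $d>1/\varepsilon$.* We have $p\le Cw$. Indeed, $p=w$ for joint weights, and $w\ge2^{1-K}Q(m)$ for product weights. Truncating $-X$ at $\bar\sigma\sqrt{2L}$ gives $\ell\le C\sigma w\sqrt L+C\theta^2$. Now write $\sigma w=w\sigma^3m^2/d^2$ and apply (3) to get

$$\ell\le C\varepsilon I_t+C_\varepsilon\theta^2.$$

*Case 3: $d\le1/\varepsilon$.* Here $w\ge(1-\varepsilon)Q(m)$, so (3) and (8) give

$$\ell\le(2+C\varepsilon)(1+\sigma^2)\frac{m}{cd}+C_\varepsilon\frac{m\theta^3}{d^2}\le(1+C\varepsilon)(1+\sigma^2)F(d)+C_\varepsilon F_0(d).$$

If $d>\varepsilon$, then $F(d)=o(I_t)$. If $d\le\varepsilon$, then $\sigma\le\varepsilon^2$. In that case, with posterior probability at least $1-C\varepsilon$, we have $|X-d|\le\sqrt\varepsilon\,d$ and $f_{\hat x}\ge f^*-\varepsilon$. On this event, $F(d)\le(1+C\sqrt\varepsilon)F(X)$ and $N_zX^2\le3L$.

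Combining the cases, with $N_z$ evaluated at the checkpoint,

$$\begin{aligned}\mathbb Eg_t\le{}&(1+C\sqrt\varepsilon)\sum_{x\ne z}\mathbb E\big[F(X_{xz});\ 0<X_{xz}\le2\varepsilon,\ f_x\ge f^*-\varepsilon,\ N_zX_{xz}^2\le3L\big]\\&+o_\varepsilon(1)I_t+C_\varepsilon\theta^2.\end{aligned}$$

Without the condition on $N_z$, the sum is at most $(\rho+o_\varepsilon(1))I_t$, by (5). That condition excludes bad starts. For a slow schedule, Lemma 8 shows that they account for at least $(\rho/2-o_\varepsilon(1))I_t$. Setting $\omega=1/2$ for slow schedules and $\omega=1$ for fast ones, we obtain

$$\mathbb Eg_t\le(\omega\rho+o_\varepsilon(1))I_t+C_\varepsilon\theta_t^2.\tag{9}$$

**Step 4: lower bound on the cost of a wrong leader.** Assume $b\le2$. Work on $\mathcal F_t\cap\mathcal E$, after a good start. Constants in this step may depend on $\varepsilon$.

Let $t'$ be the last pull of $z$ before round $t$. By Lemma 7 and its proof, $N_z\Delta^2\sim2\Lambda$ and $m_z^2\ge(2-o(1))\Lambda$ at $t'$. Lemma 4 gives $\sigma_{\hat x}\le e^{-L/C}\sigma_z$. By (4), the leader at $t'$ is therefore $x^*$, and $m_z=O(\sqrt L)$. The first inequality of Lemma 4 and Lemma 2(a) now yield

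$$\frac{\sigma_zQ(m_z)}{m_z}\ge\frac{2-o(1)}{c_t\sigma_z}\ge(1-o(1))F(\Delta),\tag{10}$$

where we used $\Lambda\ge2\log(\Delta/\theta)$.

We check that (10) persists until round $t$. From $t'$ on, (4) gives $|\mu_{x^*}-f^*|\le\Delta e^{-L/C}$. Arm $z$ receives only one observation. So, by Lemma 1 and the definition of $\mathcal E$, its posterior mean changes by $O(\sigma_z^{3/2})$ and $\sigma_z^{-2}$ changes by $O(1)$. As $\sigma_z\le\theta^\varepsilon$, the ratio $(\mu_{x^*}-\mu_z)/\sigma_z$ changes by $O(e^{-L/C})$.

For the other arms, $\mathcal E(\varepsilon,A)$ implies $\mathcal E(\Delta_y,C)$, so their counts diverge by Lemma 7(a). By (4), none of them leads in round $t$. Thus the leader is still $x^*$, and (10) holds in round $t$. It follows that

$$g_t\ge\mathbb E_t(f_z-f_{\hat x})_+\ge(1-o(1))F(\Delta).$$

Integrating and using Lemma 8 gives

$$\mathbb Eg_t\ge(\omega\rho-o_\varepsilon(1))I_t.\tag{11}$$

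**Step 5: conclusion.** Since $\theta_t^2\le1/c_t+1/t$, the error terms in (9) sum to $o(J_T+\log^2T)$. If $b\le2$, then $I_t\sim(\log\beta_t)^{3/2}/(3\sqrt{\beta_t})$. If $b>2$, then both $\sum_tI_t$ and $J_T$ stay bounded. So (9) and (11) give

$$\sum_{t\le T}\mathbb Eg_t=\frac{\omega\rho}{3}J_T+o(J_T+\log^2T).$$

For a slow schedule, $J_T$ grows polynomially and dominates (7). For a fast schedule, $\kappa=(3-(3-b)_+^2)/4$. Substituting in (6) and restoring $\lambda$ completes the proof. □

## 7 TUNING THE EXPLORATION TERM

### 7.1 Comparison with the Optimal Policy

Our benchmark is the lower bound of Lai [5]. We include a short proof for our setting.

**Proposition 1.** *Every policy, even one that knows $T$, has $BR_T\ge(\lambda\rho/2-o(1))\log^2T$.*

*Proof.* Take $\lambda=1$ and define $\mathcal F_T$ with $\theta=T^{-1/2}$. For $f\in\mathcal F_T$, obtain $f'$ by raising $f_z$ to $f^*+\varepsilon\Delta$. Let $r(f)$ be the expected regret under $f$, and let $N_z$ count all pulls of $z$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ [7, Theorem 14.2]. With $E=\{N_z>T/2\}$, it gives

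$$r(f)+r(f')\ge\frac{\varepsilon\Delta T}{4}\exp\Big(-\frac{(1+\varepsilon)^2\Delta^2}{2}\,\mathbb E_fN_z\Big).$$

Put $n=2(1-\varepsilon)\log(T\Delta^2)/((1+\varepsilon)\Delta)^2$. For large $T$, either $\mathbb E_fN_z\ge n$ or the right side exceeds $n\Delta\log T$. Hence

$$r(f)+\frac{r(f)+r(f')}{\log T}\ge n\Delta.$$

The map $f\mapsto f'$ is piecewise linear with Jacobian $\varepsilon$, and changes the prior density by a bounded factor. Integrating over $\mathcal F_T$ gives $(1+o(1))BR_T\ge(\rho/2-o_\varepsilon(1))\log^2T$. □

The table lists the leading terms given by Theorems 1 and 2.

| $\beta_t$ | $R_T\big/\sum_{x\ne x^*}(\lambda/\Delta_x)$, a.s. | $BR_T/(\lambda\rho)$ |
|---|---|---|
| published in [9] | $\log\log T$ | $\frac1{12}T(\log\log T)^{3/2}/\sqrt{\log T}$ |
| $t^b$, $0<b<2$ | $b\log T$ | $\frac{b^{3/2}}{3(2-b)}T^{1-b/2}\log^{3/2}T$ |
| $t^2$ | $2\log T$ | $\frac{4\sqrt2}{15}\log^{5/2}T$ |
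| $t^2\log t$ | $2\log T$ | $(\frac12+\frac{\sqrt2}3)\log^2T$ |
| $t^2\log^pt$, $p>1$ | $2\log T$ | $\frac12\log^2T$ (optimal) |
| $t^b$, $2<b<3$ | $b\log T$ | $\frac{3-(3-b)^2}4\log^2T$ |
| $t^b$ with $b\ge3$, or $\infty$ | $3\log T$ | $\frac34\log^2T$ |

By Proposition 1, a fast schedule is asymptotically Bayes optimal if and only if $b=2$ and $J_T=o(\log^2T)$. Thus one schedule, such as $t^2\log^2(et)$, is optimal for every nonsingular kernel and needs no horizon. The parameter-free rule $\beta_t=\infty$ loses exactly a factor $3/2$.

### 7.2 The Published Guarantee

The proof of Theorem 1 in [9], on which their Theorem 4 rests, bounds $\frac12\sum_t\max_x\log(1+\sigma_{t-1}^2(x)/\lambda)$ by $\gamma_T$. This inequality holds for the pulled arms, but not with a maximum over all arms. The following example shows that the conclusion also fails.

Take $\Sigma=I_2$, $\lambda=1$ and $\delta=1/T$, so that $c=c_T$ has order $\sqrt{\log T}$. Say that arm 1 is pulled first. Consider the event that:

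- $f_1\in[1,2]$ and $f_2\in[-1/2,0]$;
- the first observation is at most $-8\sqrt{\log c}$;
- the posterior mean of arm 2 never falls below $-1$.

Its probability is at least $(\log T)^{-C}$, which exceeds $\delta$ for large $T$. On this event, after the first round, $d_1\ge3\sqrt{\log c}$. The bonus of arm 1 is at most $cQ(d_1/2)\le1$, so arm 1 is not pulled again before the horizon. Hence $R_T\ge T-1$, whereas Theorem 4 of [9] asserts $R_T=O(\sqrt T\log T)$ with probability $1-\delta$.

## 8 CONCLUSIONS AND FUTURE WORKS

We determined the almost-sure and Bayesian regret of DAGP-UCB, including the leading constants. Too little exploration looks excellent on almost every run but has nearly linear expected regret. Too much exploration costs at most a factor $3/2$. Between the two lies a range of schedules that are Bayes optimal. Ignoring correlations when computing the weights changes none of these constants.

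Our results are asymptotic for a fixed finite domain, and they assume that the weights are computed exactly. Theorem 2 does not cover schedules with $b=2$ and $\inf_t\beta_t/t^2=0$, where the coefficient of $J_T$ should pass from $1/6$ to $1/3$. This transition, Monte Carlo weights, singular kernels, and continuous domains remain to be studied.

## REFERENCES

[1] A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi. 2023. Finite-time logarithmic Bayes regret upper bounds. In *NeurIPS*.

[2] K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. 2023. Bandit social learning under myopic behavior. In *NeurIPS*.

[3] W. Cowan and M. N. Katehakis. 2020. Exploration–exploitation policies with almost sure, arbitrarily slow growing asymptotic regret. *Probability in the Engineering and Informational Sciences* 34.

[4] J. Komiyama, K. Ariu, M. Kato, and C. Qin. 2024. Rate-optimal Bayesian simple regret in best arm identification. *Mathematics of Operations Research* 49.

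[5] T. L. Lai. 1987. Adaptive treatment allocation and the multi-armed bandit problem. *The Annals of Statistics* 15, 1091–1114.

[6] T. L. Lai and H. Robbins. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 4–22.

[7] T. Lattimore and C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

[8] V. Nguyen, S. Gupta, S. Rana, C. Li, and S. Venkatesh. 2017. Predictive variance reduction search. In *NIPS Workshop on Bayesian Optimization*.

[9] A. Nuara, F. Trovò, D. Crippa, N. Gatti, and M. Restelli. 2020. Driving exploration by maximum distribution in Gaussian process bandits. In *AAMAS*.

[10] D. Siegmund. 1985. *Sequential Analysis: Tests and Confidence Intervals*. Springer.

[11] N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. 2010. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*.

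[12] S. Takeno. 2026. Towards regret guarantees for one-step lookahead Bayesian optimization. arXiv:2606.00956.
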